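# Convergence, Oscillation and Cooperation of Optimistic Gradient Descent Ascent in General-Sum Bilinear Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the payoffs generated by Optimistic Gradient Descent Ascent (OGDA) in unconstrained bilinear games. For a class of games with real spectrum, de Montbrun and Renault proved that OGDA either reaches a Nash equilibrium or sends both payoffs to $+\infty$, an outcome they call cooperation. We ask how far from zero-sum a game must be for cooperation to appear. In a first part, we show that the alternative holds for average payoffs whatever the spectrum, below a sharp step size and up to finitely many exceptional ones. It can fail for stage payoffs, and we give a criterion for this. In a second part, we consider $n\times n$ Gaussian games with correlation $\tau$ between the two payoffs, played with a small step size, and we find two thresholds. OGDA stops converging when $1+\tau$ is of order $n^{-2}$, and we compute the limit probability of convergence at this scale. Stage payoffs start tending to $+\infty$ only at $1+\tau=n^{-3/7+o(1)}$. In between, they are unbounded in both directions while their averages tend to $+\infty$.

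## 1 Introduction

Optimistic gradient methods go back to Popov [15], and became popular for training adversarial networks because their last iterate converges in zero-sum games [8]. When the two objectives are not exactly opposite, convergence may be lost, and one would like to know what the players earn instead.

Consider the game where player 1 chooses $x\in\mathbb R^n$ and receives $x^TAy$, while player 2 chooses $y\in\mathbb R^m$ and receives $x^TBy$. Given a step size $\eta>0$ and an initialization $(x_0,y_0,x_{-1},y_{-1})$, OGDA is the recursion
$$
x_{t+1}=x_t+\eta A(2y_t-y_{t-1}),\qquad y_{t+1}=y_t+\eta B^T(2x_t-x_{t-1}).\tag{1}
$$
Let $\mu_{\max}$ be the spectral radius of $AB^T$. De Montbrun and Renault [9] proved the following alternative. Assume that $AB^T$ has only real eigenvalues, that the matrix of the recursion is diagonalizable, and that $4\eta^2\mu_{\max}<1$. Then either OGDA converges to a Nash equilibrium, or both stage payoffs tend to $+\infty$.

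Zero-sum games are on the first side of this alternative and common-payoff games on the second. As one moves from the former to the latter, when does cooperation begin? Does it begin as soon as convergence ends? The theorem of [9] cannot tell, because the games met along the way typically have non-real eigenvalues.

We first remove the assumptions on the spectrum, in section 2. Theorem 2.1 restores the alternative for *average* payoffs when $12\eta^2\mu_{\max}\le1$, apart from finitely many step sizes, and shows that the constant 12 is optimal. For *stage* payoffs there is a third outcome, in which they swing between ever larger gains and losses. Proposition 2.3 says when it occurs.

We then answer our questions for large random games, in section 3. The entries of $A$ and $B$ are Gaussian with correlation $\tau$, so that $\tau=-1$ is the zero-sum case. Theorem 3.1, our main result, shows that convergence ends at $1+\tau\asymp n^{-2}$, and that cooperation in stage payoffs begins much later, at $1+\tau=n^{-3/7+o(1)}$. The main difficulty is to locate, among $n$ eigenvalues, the one that drives the dynamics, and to control its invariant plane at the same time.

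Section 4 illustrates the three outcomes and discusses limitations, and section 5 concludes. All proofs are gathered in the Appendix.

**Other Related Works.** Anagnostides et al. [5] also prove convergence of (1) when the spectrum is real and negative, and observe that an arbitrarily small perturbation of a zero-sum game can destroy it. On simplices, the same authors [4] show that optimistic mirror descent either comes close to a Nash equilibrium or yields on average a strong coarse correlated equilibrium. After [9], this is the closest relative of Theorem 2.1. Hadiji and Sachs [14] study the stability of optimistic exponential weights in bimatrix games, and So and Ma [16] relate the stability of mixed equilibria to Pareto optimality. Galla and Farmer [13] drew phase diagrams in the payoff correlation for another learning rule, with methods of statistical physics.

The random matrix $AB^T$ is known as the real chiral, or asymmetric Wishart, ensemble. We rely on the exact formulas of Akemann, Kieburg, Phillips and Sommers [1, 2, 3]. Byun and Noda [7] count its real eigenvalues when $1-|\tau|$ is fixed or of order $1/n$. Our way of counting invariant subspaces is that of Edelman, Kostlan and Shub [10, 11]. The probability of a real spectrum in the related elliptic ensemble was computed by Forrester and Nagao [12], and part 1) of Theorem 3.1 is a computation of the same kind. To our knowledge, the second threshold has no counterpart in these works.

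**Notations.** $\mathrm{Sp}(M)$ is the set of complex eigenvalues of $M$, and $\mathbb R_-=(-\infty,0]$. Norms are Euclidean for vectors and Frobenius for matrices. Square roots are principal. We write $a\asymp b$ if $a/b$ lies between two positive constants, and "w.h.p." for "with probability tending to 1 as $n\to\infty$".

## 2 General-Sum Bilinear Games

### 2.1 Convergence or cooperation on average

The set of Nash equilibria is $\mathrm{Ker}(B^T)\times\mathrm{Ker}(A)$, and any limit of (1) belongs to it. The *stage payoffs* are $x_t^TAy_t$ and $x_t^TBy_t$. The *average payoffs* are their means over the stages $0\le t<N$.

**Theorem 2.1.** *Let $A,B\in\mathbb R^{n\times m}$. For all but finitely many $\eta>0$ satisfying $12\eta^2\mu_{\max}\le1$, and for every initialization:*

*1) For each player, either her sequence of actions converges or her average payoff tends to $+\infty$.*

*2) Assume that $\mathrm{Ker}(AB^T)=\mathrm{Ker}(B^T)$ and $\mathrm{Ker}(B^TA)=\mathrm{Ker}(A)$, as is the case for invertible matrices. Then either OGDA converges exponentially fast to a Nash equilibrium, or both average payoffs tend exponentially fast to $+\infty$.*

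*Moreover, the range of step sizes is optimal:*

*3) For every $c>1/12$, there are an invertible $2\times2$ game and uncountably many $\eta$ with $\eta^2\mu_{\max}<c$ such that, for almost every initialization, both average payoffs have limit inferior $-\infty$.*

### 2.2 Comments on Theorem 2.1

a) Since the exceptional set is finite, the theorem covers all sufficiently small step sizes in any given game.

b) The bound $1/\sqrt{12\mu_{\max}}$ is exactly half of the bound $1/\sqrt{3\mu_{\max}}$ found in [9] for convergence in zero-sum games.

c) Part 2) needs an assumption. If $A=(1)$, $B=(0)$ and $y_0\ne0$, then player 2 never moves and only player 1 gets an infinite payoff.

d) Optimism is needed too. Plain gradient descent ascent diverges in the zero-sum game $A=(1)$, where the two averages cannot both tend to $+\infty$.

### 2.3 Cooperation in stage payoffs

Assume now that $A,B\in\mathbb R^{n\times n}$ are invertible and that the eigenvalues of $AB^T$ are simple.

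Let $\mu$ be a non-real eigenvalue of $AB^T$, with eigenvector $u$. The real plane spanned by $\mathrm{Re}\,u$ and $\mathrm{Im}\,u$ is invariant under $AB^T$. On its unit circle, $x^TAB^Tx$ ranges over an interval $[\mathrm{Re}\,\mu-\delta_1,\ \mathrm{Re}\,\mu+\delta_1]$. This defines $\delta_1\ge0$, and we define $\delta_2$ in the same way from $B^TA$.

**Definition 2.2.** An eigenvalue $\mu$ is *favorable* to player $i$ if $\mu>0$, or if $\mu$ is non-real and $\delta_i<|\mu|+\mathrm{Re}\,\mu$. It is *unfavorable* if it is non-real and $\delta_i>|\mu|+\mathrm{Re}\,\mu$.

If $\mathrm{Sp}(AB^T)\not\subset\mathbb R_-$, the *leading eigenvalue* is the eigenvalue with $\mathrm{Im}\,\mu\ge0$ that maximizes $\mathrm{Re}\sqrt\mu$. Ties are broken in favor of the smallest modulus.

**Proposition 2.3.** *For all sufficiently small $\eta$ and almost every initialization:*

*1) If $\mathrm{Sp}(AB^T)\subset\mathbb R_-$, then OGDA converges to the Nash equilibrium. Otherwise both average payoffs tend to $+\infty$.*

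*2) If the leading eigenvalue is favorable to a player, her stage payoff tends to $+\infty$.*

*3) If it is unfavorable to her, her stage payoff has limit inferior $-\infty$ and limit superior $+\infty$.*

The convergence statement and the case of a real spectrum are known from [5, 9].

We call the game *convergent* if $\mathrm{Sp}(AB^T)\subset\mathbb R_-$. We call it *cooperative* if the leading eigenvalue is favorable to both players, and *oscillating* if it is unfavorable to both.

## 3 Random Bilinear Games

### 3.1 The two thresholds

Let the $n^2$ pairs $(A_{ij},B_{ij})$ be independent centered Gaussian vectors, with unit variances and correlation $\tau=\tau_n\in(-1,1)$. The assumptions of section 2.3 hold almost surely.

**Theorem 3.1.** *Fix $\varepsilon>0$.*

*1) The game is convergent with probability at most $\left(\frac{1-\tau}2\right)^{n^2/2}$. If $n^2(1+\tau)\to c\in[0,\infty]$, this probability tends to $e^{-c/4}$.*

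*2) If $n^2(1+\tau)\to\infty$ and $1+\tau\le n^{-3/7-\varepsilon}$, the game is oscillating w.h.p.*

*3) If $1+\tau\ge n^{-3/7+\varepsilon}$, the game is cooperative w.h.p.*

### 3.2 Comments on Theorem 3.1

a) With Proposition 2.3, we get the following picture for small step sizes.

| Range of $1+\tau$ | Iterates | Stage payoffs | Average payoffs |
|---|---|---|---|
| $\ll n^{-2}$ | converge | $\to0$ | $\to0$ |
| $\gg n^{-2}$ and $\le n^{-3/7-\varepsilon}$ | diverge | unbounded above and below | $\to+\infty$ |
| $\ge n^{-3/7+\varepsilon}$ | diverge | $\to+\infty$ | $\to+\infty$ |

b) Cooperation is typical for every fixed $\tau>-1$, even when interests are strongly opposed. The proof shows that the spectrum is w.h.p. not real when $n^2(1+\tau)\to\infty$ and $\tau\le1/2$. So these games lie outside the class treated in [9].

c) We have $\mathbb E\|A+B\|^2=2n^2(1+\tau)$. Convergence is therefore already at risk when the whole matrix $A+B$ has the size of a single entry of $A$.

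d) Here is an informal account of the exponent $3/7$. Put $a=1+\tau$ and $\sqrt\mu=q+ip$. For $1/n\ll a\ll1$, these square roots fill half of a thin ellipse, with semi-axes $a\sqrt n$ in $q$ and about $2\sqrt n$ in $p$. Its boundary fluctuates by $\sqrt a$. So the largest $q$ is found where the curvature starts to exceed the fluctuations, near $p=(n/a)^{1/4}$. There $\delta_i$ is of order $\sqrt a\,p$, whereas $|\mu|+\mathrm{Re}\,\mu=2q^2$ is of order $a^2n$. The two are comparable when $a^7n^3\asymp1$.

## 4 Illustration

### 4.1 An example in dimension two

Take $A=I_2$ and $B^T=\begin{pmatrix}-1&b\\-c&-1\end{pmatrix}$, which is zero-sum when $b=c=0$. If $-1<bc<0$, both eigenvalues are negative. If $bc>0$, then $\mu=-1+i\sqrt{bc}$ and $\delta_1=\delta_2=|b-c|/2$, so the game is cooperative exactly when
$$|b-c|<2\left(\sqrt{1+bc}-1\right).$$
With $b=4$, the game is convergent for $c=-1/8$, oscillating for $c=3/4$ and cooperative for $c=2$.

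### 4.2 Discussion and limitations

In Theorem 3.1 the game is drawn first, and the step size is then taken small enough for that game. A step size proportional to $1/\sqrt{\mu_{\max}}$ may select another eigenvalue, and we do not claim the same exponents in that case. The second threshold is determined up to a factor $n^{o(1)}$, and we do not describe its critical window. Finally, the proof uses exact formulas for Gaussian matrices.

## 5 Conclusion

We have shown that the alternative between convergence and cooperation extends to arbitrary spectra when payoffs are averaged. For stage payoffs, large random games go through a third regime, which runs from $1+\tau\asymp n^{-2}$ to $1+\tau=n^{-3/7+o(1)}$. Rectangular games, non-Gaussian payoffs and larger step sizes are natural next cases.

## References

[1] G. Akemann, M. Kieburg, M. J. Phillips. Skew-orthogonal Laguerre polynomials for chiral real asymmetric random matrices. *J. Phys. A* 43, 2010. arXiv:1005.2983.

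[2] G. Akemann, M. J. Phillips, H.-J. Sommers. Characteristic polynomials in real Ginibre ensembles. *J. Phys. A* 42, 2009. arXiv:0810.1458.

[3] G. Akemann, M. J. Phillips, H.-J. Sommers. The chiral Gaussian two-matrix ensemble of real asymmetric matrices. *J. Phys. A* 43, 2010. arXiv:0911.1276.

[4] I. Anagnostides, G. Farina, I. Panageas, T. Sandholm. Optimistic mirror descent either converges to Nash or to strong coarse correlated equilibria in bimatrix games. *NeurIPS*, 2022.

[5] I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On last-iterate convergence beyond zero-sum games. *ICML*, 2022.

[6] J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.

[7] S.-S. Byun, K. Noda. Real eigenvalues of asymmetric Wishart matrices: expected number, global density and integrable structure. arXiv:2503.14942.

[8] C. Daskalakis, A. Ilyas, V. Syrgkanis, H. Zeng. Training GANs with optimism. *ICLR*, 2018.

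[9] É. de Montbrun, J. Renault. Optimistic gradient descent ascent in zero-sum and general-sum bilinear games. arXiv:2208.03085.

[10] A. Edelman. The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. *J. Multivariate Anal.* 60, 1997.

[11] A. Edelman, E. Kostlan, M. Shub. How many eigenvalues of a random matrix are real? *J. Amer. Math. Soc.* 7, 1994.

[12] P. J. Forrester, T. Nagao. Skew orthogonal polynomials and the partly symmetric real Ginibre ensemble. *J. Phys. A* 41, 2008.

[13] T. Galla, J. D. Farmer. Complex dynamics in learning complicated games. *PNAS* 110, 2013.

[14] H. Hadiji, S. Sachs. Stability and convergence of optimistic exponential weights with asymmetric step sizes in bimatrix games. arXiv:2607.07517.

[15] L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes* 28, 1980.

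[16] G. So, Y.-A. Ma. Learnable mixed Nash equilibria are collectively rational. arXiv:2510.14907.

[17] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

## A Appendix: Proofs

### A.1 Proof of Theorem 2.1

Put $J=\begin{pmatrix}0&A\\B^T&0\end{pmatrix}$ and $Z_t=(x_t,y_t)$, so that $Z_{t+1}=Z_t+\eta J(2Z_t-Z_{t-1})$. For large $t$, $Z_t$ is a finite sum of terms $\lambda^tP_\lambda(t)$, where $\lambda\ne0$ and $P_\lambda$ is a nonzero vector polynomial. Each term solves the recursion. Hence the leading coefficient $(u,u')$ of $P_\lambda$ satisfies, for some $s\in\mathbb C$,
$$
Au'=su,\qquad B^Tu=su',\qquad \lambda(\lambda-1)=\sigma(2\lambda-1),\quad\text{where }\sigma=\eta s.\tag{2}
$$
In particular $|s|^2\le\mu_{\max}$. If $s=0$, then $\lambda=1$. If $s\ne0$, then $u$ and $u'$ are both nonzero, and are eigenvectors of $AB^T$ and $B^TA$ for the eigenvalue $s^2$. With $\xi=2\lambda-1$, the last equation in (2) reads $4\sigma=\xi-1/\xi$.

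**Lemma A.1.** *If $0<|\sigma|<1/2$ and $|\lambda|\ge1$ in (2), then $\mathrm{Re}\,\lambda>1/2$, $\mathrm{Re}\,\sigma>0$ and*
$$\lambda=\lambda_+(\sigma):=\tfrac12+\sigma+\tfrac12\sqrt{1+4\sigma^2}.$$

*Proof.* From $1/\sigma=1/\lambda+1/(\lambda-1)$ we get $|\lambda-1|<1\le|\lambda|$, so $\mathrm{Re}\,\xi>0$. Also $|\xi|>1$, since $|\lambda|\ge1$ and $\lambda\ne1$. So $\xi-1/\xi$ and $\xi+1/\xi$ both have positive real part. The first is $4\sigma$, and the second is therefore $2\sqrt{1+4\sigma^2}$. ∎

For $s=q+ip$, the function $\eta\mapsto\log|\lambda_+(\eta s)|$ is real analytic on $|\eta s|<1/2$, and
$$
\log|\lambda_+(\eta s)|=\eta q+\tfrac12\eta^2(q^2-p^2)+O(\eta^3).\tag{3}
$$
Let $s$ range over $0$ and the numbers $\sqrt\mu$ with $\mu\in\mathrm{Sp}(AB^T)\setminus\mathbb R_-$ and $\mathrm{Im}\,\mu\ge0$. By (3), the corresponding functions are pairwise distinct. So two of them agree at only finitely many $\eta$ with $12\eta^2\mu_{\max}\le1$. We exclude these step sizes.

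*Case 1: some term has $|\lambda|>1$.* By Lemma A.1 and our exclusion, the term with largest $|\lambda|$ is unique up to conjugation. Write $\lambda=|\lambda|e^{i\theta}$ with $\mathrm{Im}\,\lambda\ge0$, and let $k=\deg P_\lambda$. After rescaling $u$,
$$
x_t^TAy_t=t^{2k}|\lambda|^{2t}\left(\mathrm{Re}(e^{it\theta}u)^T\,\mathrm{Re}(e^{it\theta}su)+o(1)\right).\tag{4}
$$
The same formula holds for player 2 with $u'$.

If $\lambda$ is real, then $\lambda>1$, $s>0$ and $u,u'$ are real. So both stage payoffs tend exponentially fast to $+\infty$.

Otherwise $s^2$ is not real, so $u$ is not a multiple of a real vector, and $|u^Tu|<\|u\|^2$. Summing (4) gives
$$
\sum_{t<N}x_t^TAy_t=\frac{N^{2k}|\lambda|^{2N}}2\left(\frac{\|u\|^2\,\mathrm{Re}\,s}{|\lambda|^2-1}+\mathrm{Re}\,\frac{e^{2iN\theta}s\,u^Tu}{\lambda^2-1}+o(1)\right).\tag{5}
$$
Both averages thus tend exponentially fast to $+\infty$ as soon as
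$$
\frac{\mathrm{Re}\,\sigma}{|\sigma|}\ge\frac{|\lambda|^2-1}{|\lambda^2-1|}.\tag{6}
$$
The right side equals $\mathrm{Re}\,\omega/|\omega|$ for $\omega=(\lambda-1)/(\lambda+1)$. Both $\sigma$ and $\omega$ lie in the open first quadrant, so (6) means $\mathrm{Im}(\sigma/\omega)\le0$. Now $4\sigma/\omega=\xi+4+3/\xi$, whose imaginary part is $(1-3/|\xi|^2)\,\mathrm{Im}\,\xi$. Hence (6) is equivalent to $|\xi|\le\sqrt3$. This holds because
$$|\xi|-1/|\xi|\le4|\sigma|\le4/\sqrt{12}=\sqrt3-1/\sqrt3 .$$

*Case 2: no term has $|\lambda|>1$.* By our exclusion, $Z_t$ differs by an exponentially small term from a polynomial solution $(X(t),Y(t))$. If $X$ is constant, then $x_t$ converges. If $X$ has leading term $ut^k$ with $k\ge1$, then (1) shows that $AY$ has leading term $kut^{k-1}/\eta$. So $x_t^TAy_t\sim k\|u\|^2t^{2k-1}/\eta\to+\infty$. Player 2 is treated in the same way, and part 1) follows.

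The leading coefficient of a nonconstant polynomial solution lies in $\mathrm{Ker}\,J\cap\mathrm{Im}\,J$, as one sees by comparing the two highest degrees in the recursion. The assumption of part 2) says that $\mathrm{Ker}\,J^2=\mathrm{Ker}\,J$, so this intersection is $\{0\}$. Part 2) follows.

For part 3), note that $2\lambda_+(\sigma)-1>\sqrt3$ for real $\sigma>1/\sqrt{12}$. So we can choose a non-real $s$, with $|s|^2<\min(c,1/4)$, such that $|\lambda_+(s)|>1$ and (6) fails at $\eta=1$. Let $A=I_2$, and let $B^T$ be the real matrix having eigenvalue $s^2$ with eigenvector $(1,i\gamma)$, where $\gamma>0$.

Both $u$ and $u'$ are multiples of this vector, and $|u^Tu|/\|u\|^2\to1$ as $\gamma\to0$. For small $\gamma$ and $\eta$ near 1, the amplitude of the oscillating term in (5) therefore exceeds the constant term. The angle $\theta$ is analytic in $\eta$ and not constant, so $\theta/\pi$ is irrational for all but countably many $\eta$. For such $\eta$, both averages have limit inferior $-\infty$ whenever the term in $\lambda^t$ is present. It is present outside a proper subspace of initializations. ∎

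### A.2 Proof of Proposition 2.3

Here $s\ne0$ in (2). If the spectrum is negative, then $\mathrm{Re}\,\sigma=0$, and Lemma A.1 gives $|\lambda|<1$ for every term.

Otherwise let $\mu=s^2$ be the leading eigenvalue. By (3), for small $\eta$ the root of largest modulus is $\lambda_+(\eta s)$, and this modulus exceeds 1. For almost every initialization we are in Case 1 above, with this root. This proves part 1), and part 2) when $\mu>0$.

If $\mu$ is not real, put $\tilde x_t=\mathrm{Re}(e^{it\theta}u)$. Since $\mu+|\mu|=2s\,\mathrm{Re}\,s$, the main term in the bracket of (4) equals
$$\frac{\tilde x_t^TAB^T\tilde x_t+|\mu|\,\|\tilde x_t\|^2}{2\,\mathrm{Re}\,s}.$$
The point $\tilde x_t$ moves on an ellipse in the invariant plane of $\mu$. On this plane, the numerator is a quadratic form with eigenvalues $|\mu|+\mathrm{Re}\,\mu\pm\delta_1$.

If $\mu$ is favorable, the form is positive definite, which gives part 2). If it is unfavorable, the form is positive on one closed arc of phases and negative on another, with lengths independent of $\eta$. We have $\theta\ne0$, and $\theta\to0$ as $\eta\to0$. So for small $\eta$ both arcs are visited infinitely often, which gives part 3). ∎

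### A.3 Proof of Theorem 3.1

We write $M_n=AB^T$ for the model of size $n$, and $v=1-\tau^2$. The letters $c,C$ denote positive constants that may change from line to line. We use the standard properties of Bessel functions:
$$K_0(y)=\tfrac12\int_{\mathbb R}e^{-y\cosh\phi}d\phi=\sqrt{\tfrac{\pi}{2y}}\,e^{-y}\chi(y),\qquad 1-\tfrac1{8y}\le\chi(y)\le1,$$
$$I_0(y)=e^y\tilde I(y),\qquad \tilde I(y)\asymp(1+y)^{-1/2},\qquad \tilde I(y)\sim(2\pi y)^{-1/2}\ \text{ as }y\to\infty.$$
The scalar $M_1$ has density $W_1(\mu)=\frac1{\pi\sqrt v}e^{\tau\mu/v}K_0(|\mu|/v)$. The identities we use for the Laguerre polynomials $L_k$ are in [17, §5.1].

#### A.3.1 Counting invariant subspaces

For square matrices $M,M'$ with eigenvalues $\mu_i,\mu'_j$, let $\mathrm{Res}(M,M')=\prod_{i,j}(\mu_i-\mu'_j)$.

**Lemma A.2.** *Let $k\in\{1,2\}$, and let $\varphi$ be a bounded or nonnegative measurable function of two matrices, invariant under orthogonal conjugation of each. Then*
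$$\mathbb E\sum_X\varphi(M_n|_X,\,M_n/X)=c_{n,k}\,\mathbb E\left[\varphi(M_k,M_{n-k})\,|\mathrm{Res}(M_k,M_{n-k})|\right].$$
*The sum is over the real invariant subspaces of dimension $k$, $M_n/X$ is the quotient map, and $M_k,M_{n-k}$ are independent. The constants are $c_{n,2}=(n-2)!^{-2}$ and $c_{n,1}=\pi2^{1-n}\Gamma(n/2)^{-2}\le C\sqrt n/(n-1)!$.*

*Proof.* Invariant subspaces $X$ correspond to pairs $(X,Y)$ of $k$-planes with $AY\subset X$ and $B^TX\subset Y$. We count these pairs by the Kac–Rice formula [6] on the square of the Grassmannian $\mathrm{Gr}_{n,k}$. By orthogonal invariance, it suffices to compute at $X=Y=\mathbb R^k$.

In block notation the equations are $A_{21}=0$ and $B_{12}=0$. They involve $2k(n-k)$ independent standard Gaussians, which are independent of the diagonal blocks. Their derivative is
$$(\dot X,\dot Y)\mapsto(A_{22}\dot Y-\dot XA_{11},\ B_{22}^T\dot X-\dot YB_{11}^T).$$
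Left and right multiplications commute, so its determinant is $\pm\mathrm{Res}(A_{11}B_{11}^T,A_{22}B_{22}^T)$. These two products are also the diagonal blocks of $M_n$.

The formula follows with $c_{n,k}=\mathrm{vol}(\mathrm{Gr}_{n,k})^2(2\pi)^{-k(n-k)}$. The volumes are $\pi^{n/2}/\Gamma(n/2)$ for $k=1$ and $(2\pi)^{n-2}/(n-2)!$ for $k=2$. ∎

#### A.3.2 The probability of convergence

Iterating Lemma A.2 with $k=1$, the game is convergent with probability
$$C_n\int_{\mathbb R_-^n}\prod_{i<j}|\mu_i-\mu_j|\prod_iW_1(\mu_i)\,d\mu,$$
where $C_n$ does not depend on $\tau$. For $r>0$ we have $W_1(-r)=(2\pi r)^{-1/2}e^{-r/(1-\tau)}\chi(r/v)$.

Substitute $\mu_i=-(1-\tau)w_i/2$. The factor $\prod_{i<j}|w_i-w_j|\prod_i w_i^{-1/2}e^{-w_i/2}$ appears, which is proportional to the density of the eigenvalues $w_i$ of $AA^T$. Hence
$$
\mathbb P(\text{convergent})=C'_n\left(\frac{1-\tau}2\right)^{n^2/2}\mathbb E\prod_i\chi\!\left(\frac{w_i}{2(1+\tau)}\right).
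$$
As $\tau\to-1$ with $n$ fixed, $M_n$ tends to $-AA^T$, whose eigenvalues are simple and negative. So the left side tends to 1, and $C'_n=1$.

The product is nonnegative and lies between $1-\frac{1+\tau}4\|A^{-1}\|^2$ and 1. To prove part 1), it remains to see that $\|A^{-1}\|^2/n$ is tight. Let $g$ be an independent standard Gaussian vector. Then $\|g\|^2/\|A^{-1}g\|^2$ is distributed as the square of a standard Gaussian, so $\|A^{-1}g\|^2/n$ is tight. Given $A$, the Paley–Zygmund inequality gives $\|A^{-1}g\|^2\ge\frac12\|A^{-1}\|^2$ with probability at least $1/12$. This proves the tightness, and part 1).

#### A.3.3 Favorable and unfavorable eigenvalues

The pair $(B^T,A^T)$ has the law of $(A,B)$, and $B^TA$ has the eigenvalues of $AB^T$. So it is enough to treat player 1, and we write $\delta=\delta_1$. Define
$$S_l(z,z')=\sum_{k=0}^lL_k(z)L_k(z'),\qquad F_m(\mu,\mu')=\sum_{l=0}^m\tau^{2l}S_l(\mu/\tau,\mu'/\tau),$$
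by continuity when $\tau=0$. Then
$$
\mathbb E\det(\mu-M_m)=m!\,(-\tau)^mL_m(\mu/\tau),\qquad \mathbb E\det(\mu-M_m)\det(\mu'-M_m)=m!^2F_m(\mu,\mu').\tag{7}
$$
The first identity follows from the Cauchy–Binet formula. The second is [2, eq. (32)], extended to $\tau<0$ by changing $B$ into $-B$. The Hille–Hardy formula gives, for $0\le\rho<1$,
$$
\sum_{l\ge0}\rho^lS_l(z,\bar z)=\frac1{(1-\rho)^2}\exp\left(-\frac{2\rho\,\mathrm{Re}\,z}{1-\rho}\right)I_0\left(\frac{2|z|\sqrt\rho}{1-\rho}\right).\tag{8}
$$
In particular $F_\infty(\mu,\bar\mu)=v^{-2}e^{-2\tau\mathrm{Re}\mu/v}I_0(2|\mu|/v)$, so that for real $\mu$,
$$
W_1(\mu)\,F_\infty(\mu,\mu)^{1/2}\le C(v|\mu|)^{-3/4}.\tag{9}
$$
We put $\Pi=F_{n-2}(\mu,\bar\mu)/F_\infty(\mu,\bar\mu)\le1$. The *intensity* of a family of eigenvalues is the density of their expected number.

**Lemma A.3.** *Write $\sqrt\mu=q+ip$ with $p,q>0$, and let $\kappa=q^4/(v|\mu|)$. With respect to $dp\,dq$:*

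*a) the intensity of all eigenvalues is at most $C\Pi/v$, and at least $c\Pi/v$ if $p\ge q\ge\sqrt v$;*

*b) the intensity of favorable eigenvalues is at most $C\kappa\Pi/v$;*

*c) the intensity of unfavorable eigenvalues is at most $Ce^{-\kappa}\Pi/v$.*

*Almost surely, every non-real eigenvalue is favorable or unfavorable.*

*Proof.* The density of $M_2$ at a matrix $M$ is
$$c\,v^{-2}e^{\tau\,\mathrm{tr}M/v}\int e^{-(\|A\|^2+\|A^{-1}M\|^2)/2v}\,|\det A|^{-2}dA .$$
Suppose that $M$ has eigenvalues $\mu,\bar\mu$, and put $r=|\mu|$ and $y=\mathrm{Im}\,\mu$. Then $M$ is the sum of $(\mathrm{Re}\,\mu)I$, of a symmetric matrix with eigenvalues $\pm\delta$, and of a skew matrix with entries $\pm\sqrt{y^2+\delta^2}$. So $\|M\|^2=2r^2+4\delta^2$.

Write $AA^T=re^\phi T$ with $\det T=1$. The Haar measure $|\det A|^{-2}dA$ becomes $c\,d\phi\,dT$, where $dT$ is the hyperbolic area. We have
$$\|A\|^2+\|A^{-1}M\|^2=\mathrm{tr}(TU),\qquad U=re^\phi I+r^{-1}e^{-\phi}\,\mathrm{adj}(MM^T),$$
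and $\det U=4R^2$ with $R=\sqrt{\delta^2+r^2\cosh^2\phi}$. By invariance of $dT$, the integral in $T$ is
$$c\int_0^\infty e^{-2R\cosh b/v}\sinh b\,db=c'\,v\,e^{-2R/v}/R.$$
Using polar coordinates for the symmetric matrix above, we find that $(\mu,\delta)$ has density
$$
w(\mu,\delta)=\frac cv\,e^{2\tau\mathrm{Re}\mu/v}\,\frac{y\,\delta}{\sqrt{y^2+\delta^2}}\int_{\mathbb R}\frac{e^{-2R/v}}R\,d\phi .
$$

By Lemma A.2 and (7), the intensity of $(\mu,\delta)$ for $M_n$ is $w(\mu,\delta)F_{n-2}(\mu,\bar\mu)$. This proves the last assertion. Since $d\mu=4r\,dp\,dq$, the intensity of $(p,q,\delta)$ is
$$
\frac{c\,r\,\Pi}{v^3}\,I_0(2r/v)\,\frac{y}{\sqrt{y^2+\delta^2}}\int_{\mathbb R}\frac\delta R\,e^{-2R/v}d\phi.\tag{10}
$$
For the upper bounds we use $y/\sqrt{y^2+\delta^2}\le1$. Recall also that $|\mu|+\mathrm{Re}\,\mu=2q^2$.

We have $\delta\,d\delta=R\,dR$ and $2R\ge\sqrt{\delta^2+r^2}+r\cosh\phi$. So the integral of (10) over $\delta\ge\delta_0$ is at most
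$$Cr\Pi v^{-2}I_0(2r/v)K_0(r/v)\,e^{-\sqrt{\delta_0^2+r^2}/v}\le\frac{C\Pi}v\,e^{-(\sqrt{\delta_0^2+r^2}-r)/v}.$$
Taking $\delta_0=0$ gives the upper bound in a). Taking $\delta_0=2q^2\le2r$ gives c), because then $\sqrt{\delta_0^2+r^2}-r\ge q^4/r$.

Since $R\ge r\cosh\phi$, the integral of (10) over $\delta\le2q^2$ is at most $C\Pi v^{-3}q^4I_0(2r/v)K_0(2r/v)$. This gives b).

If $p\ge q\ge\sqrt v$, then $r\ge v$ and $y=2pq\ge\sqrt{vr}$. Restrict (10) to $\delta\le\sqrt{vr}$ and $|\sinh\phi|\le\sqrt{v/r}$, where $R\le r+v$. This gives the lower bound in a). ∎

Let $\varrho(\mu)$ and $\varrho_2(\mu,\mu')$ be the intensities of eigenvalues, and of ordered pairs of distinct eigenvalues, in the open upper half-plane. Put $\mathcal K(\mu,\mu')=(\mu-\mu')F_{n-2}(\mu,\mu')$.

**Lemma A.4.** *For $n\ge4$,*
$$\frac{\varrho_2(\mu,\mu')}{\varrho(\mu)\varrho(\mu')}=1+\frac{|\mathcal K(\mu,\mu')|^2-|\mathcal K(\mu,\bar\mu')|^2}{|\mathcal K(\mu,\bar\mu)\,\mathcal K(\mu',\bar\mu')|}.$$

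*Proof.* For even $n$ this is contained in [3, eq. (2.18)]. To cover both parities we use the eigenvalue density and the de Bruijn formula of [1, eqs. (3.12) and (4.9)]. For $k\in\{0,2,4\}$ they give
$$D_k:=\prod_{i<j\le k}(\mu_i-\mu_j)\;\mathbb E\prod_{i\le k}\det(\mu_i-M_{n-k})=\gamma_k\,\mathrm{Pf}\begin{pmatrix}Q&V\\-V^T&0\end{pmatrix}.$$
Here $\gamma_k$ is a constant, $V$ has columns $(\mu_i^j)_{0\le j<n}$, and the skew matrix $Q$ does not depend on $k$. For odd $n$, one first integrates out the unpaired real variable of (3.12). This adds a row and a column to $Q$, and a zero row to $V$.

The case $k=0$ shows that $Q$ is invertible, so $D_k$ is proportional to $\mathrm{Pf}(V^TQ^{-1}V)$. The case $k=2$ and (7) identify the entries of this matrix with $\mathcal K(\mu_i,\mu_j)$, up to a constant. Thus $D_4$ is proportional to $\mathrm{Pf}[\mathcal K(\mu_i,\mu_j)]$.

Let $\pi_j$ be the monic polynomial $j!(-\tau)^jL_j(\cdot/\tau)$. By the Christoffel–Darboux formula,
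$$\mathcal K(\mu,\mu')=\sum_{j\le n-2}j!^{-2}\left(\pi_{j+1}(\mu)\pi_j(\mu')-\pi_j(\mu)\pi_{j+1}(\mu')\right).$$
Comparing the coefficients of $\mu_1^{n-1}\mu_2^{n-2}\mu_3^{n-3}\mu_4^{n-4}$ gives $\mathrm{Pf}[\mathcal K(\mu_i,\mu_j)]=c_{n,2}\,c_{n-2,2}\,D_4$.

Finally, let $W(\mu)=\int w(\mu,\delta)\,d\delta$. Then $\varrho(\mu)=W(\mu)\mathcal K(\mu,\bar\mu)/(\mu-\bar\mu)$, and two applications of Lemma A.2 give
$$\varrho_2(\mu,\mu')=c_{n,2}\,c_{n-2,2}\,W(\mu)W(\mu')\,\frac{D_4(\mu,\bar\mu,\mu',\bar\mu')}{(\mu-\bar\mu)(\mu'-\bar\mu')}.$$
Expanding the $4\times4$ Pfaffian gives the result. ∎

We now prove parts 2) and 3). We may assume $\varepsilon\le1/4$. Passing to subsequences, it suffices to consider three ranges: $1+\tau\ge n^{-1/4}$, then $n(1+\tau)\to0$, and finally $c/n\le1+\tau\le n^{-1/4}$.

#### A.3.4 The case $1+\tau\ge n^{-1/4}$

W.h.p. the operator norms of $A$ and $B$ are at most $3\sqrt n$, so we only count eigenvalues with $|\mu|\le9n$. Put $q_1=(1+\tau)\sqrt n/\log n$. We claim that w.h.p. some eigenvalue has $q\ge q_1$.

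If $\tau\ge1/2$, Chebyshev's inequality gives $\mathrm{tr}\,M_n\ge n^2/4$ w.h.p. Some eigenvalue then has $q^2\ge\mathrm{Re}\,\mu\ge n/4$.

If $\tau\le1/2$, then $v\asymp1+\tau$. By Lemma A.3 a), the expected number of non-real eigenvalues with $q\le q_1$ is $O(n/\log n)$. By Lemma A.2, (7), (9) and the Cauchy–Schwarz inequality, real eigenvalues have intensity at most $C\sqrt n\,(v|\mu|)^{-3/4}$. Their expected number is thus at most $C(n/v)^{3/4}=o(n)$. There are $n$ eigenvalues in all, so the claim follows from Markov's inequality.

For $q\ge q_1$ we have $\kappa\ge\kappa_1:=q_1^4/(9nv)\ge cn^{1/4}/\log^4n$. By Lemma A.3 c), the expected number of unfavorable eigenvalues with $q\ge q_1$ is at most
$$C(n/v)\,e^{-\kappa_1}\le Cn(\log n)^4\,\kappa_1e^{-\kappa_1}\to0 .$$
So w.h.p. the leading eigenvalue exists and is favorable.

#### A.3.5 Games close to zero-sum

From now on $1+\tau\le n^{-1/4}$. Write $\tau=-e^{-\alpha}$, so that $\alpha\sim1+\tau$ and $v\sim2\alpha$. We rescale the coordinates by setting
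$$\sqrt\mu=e^{-\alpha/2}(q+ip),\qquad z=\mu/\tau=(p-iq)^2 .$$
Lemma A.3 remains valid with other constants, and $\kappa\asymp q^4/(\alpha(p^2+q^2))$.

For $0<\beta\le1$, let $G(\beta)=\sum_le^{-2\beta l}S_l(z,\bar z)$. Formula (8) becomes
$$
e^{2n\beta}G(\beta)=e^{p^2-q^2}\,\frac{\tilde I(|z|/\sinh\beta)}{(1-e^{-2\beta})^2}\,e^{\Psi(\beta)},\qquad\Psi(\beta)=q^2\coth\tfrac\beta2-p^2\tanh\tfrac\beta2+2n\beta.\tag{11}
$$
We have $F_\infty(\mu,\bar\mu)=G(\alpha)$, and $F_{n-2}(\mu,\bar\mu)\le e^{2n(\beta-\alpha)}G(\beta)$ for $\beta\ge\alpha$. Hence
$$
\Pi\le C(\alpha/\beta)^{3/2}e^{\Psi(\beta)-\Psi(\alpha)}\qquad(\alpha\le\beta\le1).\tag{12}
$$
The functions $\coth(\beta/2)-2/\beta$ and $\tanh(\beta/2)$ are Lipschitz on $(0,1]$. So for $\beta=q/\sqrt n\le1$ and $0<\beta'\le1$,
$$
\Psi(\beta')-\Psi(\beta)=\frac{2n(\beta'-\beta)^2}{\beta'}+O\left(|z|\,|\beta'-\beta|\right).\tag{13}
$$

Positive eigenvalues correspond to $p=0$, where we write $\Pi=\Pi(q)$.

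**Lemma A.5.** *For $q_0\ge0$, the probability that some positive eigenvalue has $q>q_0$ is at most $C(T_1+T_2)$, where*
$$T_1=\sqrt n\int_{q_0}^\infty e^{-(n-1)\alpha}L_{n-1}(-q^2)\,e^{-q^2/(e^\alpha-1)}dq,$$
$$T_2=\alpha^{-3/2}\iint_{q>q'>q_0}\frac{q^2-q'^2}{\sqrt{qq'}}\sqrt{\Pi(q)\Pi(q')}\,dq\,dq'.$$

*Proof.* Let $\mu_1>\dots>\mu_N$ be these eigenvalues. Apply Lemma A.2 with $\varphi$ equal to the sign of the resultant on their invariant lines and planes, and to 0 elsewhere.

On the line of $\mu_i$ the sign is $(-1)^{i-1}$, and these signs add up to $N\bmod2$. On the plane of $\mu_i,\mu_j$ it is $(-1)^{i+j-1}$, and these signs add up to $\lfloor N/2\rfloor$. By (7),
$$\mathbb E\lceil N/2\rceil=c_{n,1}\int W_1(\mu)\,\mathbb E\det(\mu-M_{n-1})\,d\mu+c_{2,1}\iint_{\mu>\mu'}(\mu-\mu')W_1(\mu)W_1(\mu')F_{n-2}(\mu,\mu')\,d\mu\,d\mu',$$
where all variables exceed $e^{-\alpha}q_0^2$. In the first term, use (7) and $W_1(\mu)\le\mu^{-1/2}e^{-\mu/(1+\tau)}$. In the second, use the Cauchy–Schwarz inequality and (9). ∎

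*The case $n\alpha\to0$.* Taking $\beta=1/n$ in (12) gives $\Pi\le C(n\alpha)^{3/2}e^{-q^2/\alpha}$. By Lemma A.3 b), the expected number of favorable non-real eigenvalues is at most
$$C(n\alpha)^{3/2}\alpha^{-2}\iint\frac{q^4}{p^2+q^2}e^{-q^2/\alpha}dp\,dq\le C(n\alpha)^{3/2}.$$
In Lemma A.5 with $q_0=0$, the same bound on $\Pi$ gives $T_2\le C(n\alpha)^{3/2}$. Since $L_{n-1}(-q^2)\le(1+q^2)^n$, we also have $T_1\le C\sqrt{n\alpha}$. So w.h.p. no eigenvalue is favorable. Together with part 1), this proves part 2) in this range.

#### A.3.6 The case $c/n\le1+\tau\le n^{-1/4}$

Constants may now depend on $\inf_n n\alpha>0$. Define $P,H,q_0,\beta_0>0$ by
$$P=(n/\alpha)^{1/4},\qquad e^{-2H^2}P/\sqrt\alpha=n^\varepsilon,\qquad q_0=\alpha\sqrt n+H\sqrt\alpha,\qquad\beta_0=q_0/\sqrt n .$$
Since $cn^{7/16}\le P/\sqrt\alpha\le Cn$, we have $H\asymp\sqrt{\log n}$. It follows that
$$
\beta_0-\alpha=H/P^2,\qquad q_0\le C\alpha\sqrt{n\log n}\le Cn^{-1/16}\sqrt{\log n}\;P,\qquad q_0\sqrt n\to\infty.\tag{14}
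$$
We will show that some eigenvalue has $q\ge q_0$, and then that all such eigenvalues are of the same kind.

**Lemma A.6.** *For large $n$, all $p\ge0$ and all $q\ge q_0$,*
$$\Pi\le C\exp\left(-2H^2-\frac{q-q_0}{\sqrt\alpha}-\frac{p^2}{P^2}\right).$$
*Moreover, w.h.p. no positive eigenvalue has $q\ge q_0$.*

*Proof.* At $(p,q)=(0,q_0)$, (13) and (14) give $\Psi(\beta_0)-\Psi(\alpha)=-2H^2+o(1)$. For large $n$,
$$\coth\tfrac\alpha2-\coth\tfrac{\beta_0}2\ge\frac1\alpha-\frac1{\beta_0}=\frac H{q_0\sqrt\alpha},\qquad\tanh\tfrac{\beta_0}2-\tanh\tfrac\alpha2\ge\frac H{4P^2}.$$
Since $\Psi$ is affine in $(p^2,q^2)$ and $H\to\infty$, we get for all $q\ge q_0$
$$
\Psi(\beta_0)-\Psi(\alpha)\le-2H^2+o(1)-(q-q_0)/\sqrt\alpha-p^2/P^2.\tag{15}
$$
The first assertion follows from (12). Substituting it in $T_2$, and using $q_0\ge\sqrt\alpha$, gives $T_2\le Ce^{-2H^2}\to0$.

For $T_1$, apply Cauchy's formula to $\sum_k\omega^kL_k(-q^2)=(1-\omega)^{-1}e^{q^2\omega/(1-\omega)}$ on the circle $\omega=e^{-\beta_0+i\phi}$, $|\phi|\le\pi$. There $|1-\omega|^2\asymp\beta_0^2+\phi^2$, and
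$$\mathrm{Re}\,\frac\omega{1-\omega}=\frac{1-|\omega|^2}{2|1-\omega|^2}-\frac12\le\frac1{e^{\beta_0}-1}-\frac{c\,\phi^2}{\beta_0(\beta_0^2+\phi^2)}.$$
Integrating separately over $|\phi|\le\beta_0$ and $|\phi|\ge\beta_0$,
$$e^{-(n-1)\beta_0}L_{n-1}(-q^2)\,e^{-q^2/(e^{\beta_0}-1)}\le C\frac{\sqrt{\beta_0}}q+Ce^{-cq^2/\beta_0}\log n\le C\frac{\sqrt{\beta_0}}q\log n .$$
So the integrand of $T_1$ is at most this last quantity times $e^{(\Psi(\beta_0)-\Psi(\alpha))/2}$. By (15), $T_1\le C\sqrt{\alpha/\beta_0}\,e^{-H^2}\log n\to0$, and Lemma A.5 concludes. ∎

Put $p_0=P/\log n$, and let $N_D$ be the number of eigenvalues in the rectangle
$$D=\left\{p_0\le p\le p_0(1+1/\log n),\quad q_0\le q\le q_0+\sqrt\alpha\right\}.$$
Uniformly on $D$ we have $q=o(p)$, $p=o(\sqrt n)$ and $q\sqrt n\to\infty$.

**Lemma A.7.** $\mathbb EN_D\to\infty$.

*Proof.* Take any sequence of points of $D$, and put $\beta=q/\sqrt n$ and $\Sigma=\sqrt{n/\beta}$. Then
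$$\beta\Sigma\to\infty,\qquad |z|/\Sigma\to0,\qquad|z|(\beta-\alpha)\to0,\qquad(\beta-\alpha)\Sigma\le H+1,\qquad\beta/\alpha\le C\sqrt{\log n}.$$
Let $\ell$ be a random integer with $\mathbb P(\ell=l)=e^{-2\beta l}S_l(z,\bar z)/G(\beta)$. For fixed $\theta\in\mathbb R$, (11) and (13) give
$$\mathbb E\,e^{2\theta(n-\ell)/\Sigma}=e^{2n\theta/\Sigma}\,\frac{G(\beta+\theta/\Sigma)}{G(\beta)}\longrightarrow e^{2\theta^2}.$$
So $(n-\ell)/\Sigma$ converges in law to a standard Gaussian, and $\mathbb P(n-\Sigma\le\ell\le n-2)\ge c$. Using (11) and (13) again,
$$\Pi=\frac{G(\beta)}{G(\alpha)}\,\mathbb E\left[e^{2(\beta-\alpha)\ell}\mathbf 1_{\ell\le n-2}\right]\ge c\,(\alpha/\beta)^2e^{-2(H+1)^2-2(H+1)}=e^{-2H^2}n^{-o(1)}.$$
The sequence was arbitrary, so this bound is uniform on $D$. The area of $D$ is $\sqrt\alpha\,P/\log^2n$, and Lemma A.3 a) gives $\mathbb EN_D\ge n^{\varepsilon-o(1)}$. ∎

**Lemma A.8.** *W.h.p. $N_D\ge1$.*

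*Proof.* It suffices to show that, uniformly for $\mu,\mu'$ in $D$,
$$
|\mathcal K(\mu,\mu')|^2=o\left(|\mathcal K(\mu,\bar\mu)\,\mathcal K(\mu',\bar\mu')|\right).\tag{16}
$$
Indeed, Lemma A.4 then gives $\mathbb E[N_D(N_D-1)]\le(1+o(1))(\mathbb EN_D)^2$. Lemma A.7 and Chebyshev's inequality conclude.

Let $f_k(z)=zL_k'(z)/L_k(z)$. Since $zL_k'=k(L_k-L_{k-1})$, the Christoffel–Darboux formula reads
$$
(z-z')S_{k-1}(z,z')=L_k(z)L_k(z')\left(f_k(z')-f_k(z)\right).\tag{17}
$$

We first estimate $f_k$ on $D$, for $1\le k\le n$. If $r_j>0$ are the zeros of $L_k$, then $f_k=k+\sum_jr_j/(z-r_j)$. As $\mathrm{Im}\,z=-2pq$, we get $\mathrm{Im}f_k>0$ and $|f_k'|\le\mathrm{Im}f_k/(2pq)$. Laguerre's differential equation gives $f_k^2+kz=zf_k-zf_k'$. Therefore
$$\left|f_k-i\sqrt k(p-iq)\right|\,\left|f_k+i\sqrt k(p-iq)\right|\le|f_k|\,(2p^2+p/q)=|f_k|\;o(p_0\sqrt n).$$
The larger factor on the left is at least $|f_k|$, so the smaller one is $o(p_0\sqrt n)$. Since $\mathrm{Im}f_k>0$, it follows that, uniformly in $k$,
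$$
f_k(z)=i\sqrt k\,p_0+o(p_0\sqrt n).\tag{18}
$$

Put $E(z)=\sum_{k=1}^{n-1}\tau^{2k}|L_k(z)|^2$. By (17), (18) and the Cauchy–Schwarz inequality,
$$|\mathcal K(\mu,\mu')|\le o(p_0\sqrt n)\sqrt{E(z)E(z')},\qquad|\mathcal K(\mu,\bar\mu)|\ge c\,p_0\sqrt n\sum_{n/16<k<n}\tau^{2k}|L_k(z)|^2 .$$
To obtain (16), it remains to show that the last sum is at least $E(z)/2$.

Write $S_k=S_k(z,\bar z)$. For $n/16\le k\le n$, (17) with $z'=\bar z$ and (18) give
$$\frac{S_k}{S_{k-1}}=1+\frac{2pq}{\mathrm{Im}f_k}=1+(2+o(1))\frac q{\sqrt k}.$$
Hence $S_{\lfloor n/4\rfloor}/S_{\lfloor n/16\rfloor}=e^{(1+o(1))q\sqrt n}$. Since $\alpha n\le q\sqrt n$ and $q\sqrt n\to\infty$, for large $n$
$$\sum_{n/16<k\le n/4}\tau^{2k}|L_k|^2\ge e^{-\alpha n/2}\left(S_{\lfloor n/4\rfloor}-S_{\lfloor n/16\rfloor}\right)\ge S_{\lfloor n/16\rfloor}\ge\sum_{k\le n/16}\tau^{2k}|L_k|^2 .$$
This proves (16). ∎

*End of the proof.* By Lemmas A.6 and A.8, w.h.p. the leading eigenvalue exists, is not real, and has $q\ge q_0$. Put
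$$\Theta=\frac{\alpha^2n}{\sqrt\alpha\,P}=\alpha^{7/4}n^{3/4}.$$

Assume first that $1+\tau\le n^{-3/7-\varepsilon}$, so that $\Theta\le Cn^{-7\varepsilon/4}$. We have $\int_0^\infty\min(1,\kappa)\,dp\le Cq^2/\sqrt\alpha$. By Lemma A.3 a) and b), Lemma A.6 and (14), the expected number of favorable non-real eigenvalues with $q\ge q_0$ is at most
$$\frac C\alpha e^{-2H^2}\int_{q_0}^\infty\frac{q^2}{\sqrt\alpha}e^{-(q-q_0)/\sqrt\alpha}dq\le\frac{Cn^\varepsilon q_0^2}{\sqrt\alpha\,P}\le Cn^\varepsilon\,\Theta\log n\to0 .$$
So w.h.p. the leading eigenvalue is unfavorable, which proves part 2).

Assume now that $1+\tau\ge n^{-3/7+\varepsilon}$, so that $\Theta\ge n^{7\varepsilon/4}$ and $n\alpha\ge n^{4/7}$. Let $q\ge q_0\ge\alpha\sqrt n$. If $p\le q$, then $\kappa\ge cq^2/\alpha\ge cn\alpha$. If $p\ge q$, then
$$\kappa+\frac{p^2}{2P^2}\ge c\left(\frac{q^4}{\alpha p^2}+\frac{p^2}{P^2}\right)\ge\frac{c\,q^2}{\sqrt\alpha\,P}\ge c\,\Theta .$$
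By Lemma A.3 c) and Lemma A.6, the expected number of unfavorable eigenvalues with $q\ge q_0$ is at most
$$\frac C\alpha e^{-2H^2}\sqrt\alpha\,P\;e^{-c\min(n\alpha,\Theta)}=Cn^\varepsilon e^{-c\min(n\alpha,\Theta)}\to0 .$$
So w.h.p. the leading eigenvalue is favorable, which proves part 3). ∎
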